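# Fixed n Bounds of Sharp Order for the Gap Between the Mean and the Median of a Correlated Gaussian Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X_{(n)}$ be the maximum of $n\ge2$ jointly normal variables, each standard normal and not all identical, with arbitrary correlations. Its mean $m$ is known to be at least its median. We determine how small the difference can be. If $v$ is the variance of $X_{(n)}$, we prove that the difference is at least $c(1-v)^3/(vm^3)$, where $c>0$ is an absolute constant.

From this we find, up to absolute constants, the least possible difference for every $n$ and every mean $0<m\le m_n$, where $m_n$ is the mean in the iid case. Equicorrelated samples attain this order throughout the range. When $m$ is a fixed fraction of $m_n$ smaller than one, the order is $(\log n)^{-3/2}$, compared with $(\log n)^{-1/2}$ for iid samples. As an application, we obtain a lower bound on the error of the normal approximation to the standardized maximum.

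For centered normal vectors with unequal variances, we prove a corresponding bound for the third cumulant. The best constants are not determined.

**Key words:** correlated normal variables, maximum, mean, median, skewness, Ehrhard's inequality

**MSC:** 60E15, 60G15, 60G70

## 1 Introduction

Let $(X_1,\dots,X_n)$, $n\ge2$, be a normal vector with standard normal coordinates, and let $X_{(n)}$ be its largest coordinate. We write

$$m=E[X_{(n)}],\qquad \theta=\mathrm{med}(X_{(n)}),\qquad v=\mathrm{Var}(X_{(n)}),\qquad \Delta=m-\theta,$$

and call $\Delta$ the *gap*. We assume that the $X_i$ are not all identical, which is equivalent to $m>0$.

For iid samples, DasGupta, Lahiri and Stoyanov (2014) gave fixed $n$ bounds and asymptotic expansions for $m$ and $\theta$. The first two terms of their expansions yield

$$\Delta\sim\frac{\gamma+\log\log2}{\sqrt{2\log n}}=\frac{0.2107\ldots}{\sqrt{2\log n}},\tag{1}$$

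where $\gamma$ is Euler's constant. They remark on how closely the two expansions agree, and they leave dependent samples aside. This suggests a question: *how much of the gap can be removed by correlating the observations?* Making the $X_i$ nearly identical sends both $m$ and $\Delta$ to zero, so we keep $m$ fixed.

The sign of the gap is known. Kwapień (1994) deduced from the inequality of Ehrhard (1983) that the mean of a convex function of a normal vector is at least its median. Other forms of this right skewness are due to Paouris and Valettas (2018), Valettas (2019) and Chen (2024). All these inequalities are satisfied by the normal law, so they do not keep the gap away from zero. The equality cases of Ehrhard's inequality are treated by Shenfeld and van Handel (2018).

The spread of the maximum is understood quantitatively. Ding, Eldan and Zhai (2015) proved that $v\ge c/\log n$, and Vijaykumar (2026) gives density and variance bounds for general covariances. We know of no comparable result for the gap or the third cumulant. A difficulty is that, under strong dependence, $X_{(n)}$ can be asymptotically normal (Berman (1962), Mittal and Ylvisaker (1975)). The gap is then of smaller order than the standard deviation.

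Our main result, Theorem 3.1, is that for every correlation matrix,

$$\Delta\ \ge\ c\,\frac{(1-v)^3}{v\,m^3},$$

where $c>0$ is an absolute constant. The sample size does not appear. Let $m_n$ denote the mean of the maximum of $n$ iid standard normals. Theorem 4.1 shows that, for all $n\ge2$ and $0<m\le m_n$, the smallest gap compatible with $n$ and $m$ is within absolute constant factors of

$$\frac{(m/\log n)^3}{1-m/m_n+1/\log n}.$$

For example, no correlation structure with $m=m_n$ can reduce the order in (1). If $m=0.99\,m_n$, the order can fall to $(\log n)^{-3/2}$, and no further.

The proof has two ingredients, stated in Section 2. One is a remainder term in Kwapień's inequality. The other says that the location of the maximum moves little when the sample is slightly perturbed. The remainder term vanishes for homogeneous functions such as the maximum. We therefore apply it to a different convex function, obtained by symmetrizing a small part of the randomness, and use the second ingredient to estimate the result.

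Section 3 contains the bounds on the gap. Section 4 shows that their order is correct and applies them to normal approximation. Section 5 treats the third cumulant for arbitrary covariances. The proofs are collected in Section 6.

## 2 A Remainder in Kwapień's Inequality and Bounds on the Location of the Maximum

We use $\Phi$ and $\varphi$ for the standard normal CDF and density, $\bar\Phi=1-\Phi$, and $Z$ for a standard normal variable. The *normal quantile transform* of a random variable $Y$ is

$$h(z)=\inf\{y:P(Y\le y)\ge\Phi(z)\}.$$

Thus $h(Z)$ has the law of $Y$, and $h(0)=\mathrm{med}(Y)$.

Ehrhard's inequality states that $A\mapsto\Phi^{-1}(P(G\in A))$ is concave under Minkowski combinations of convex sets, where $G$ is a standard normal vector. Applied to sublevel sets, it gives the first part of the following known lemma. The second part is a form of the Gaussian isoperimetric inequality; see Valettas (2019).

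**Lemma 2.1.** *Let $F(u,x)$ be jointly convex, and let $q(u,\cdot)$ be the normal quantile transform of $F(u,G)$. Then $q$ is jointly convex. If $F(u,\cdot)$ is $K$-Lipschitz, so is $q(u,\cdot)$.*

In particular, if $Y$ is a convex Lipschitz function of $G$, then

$$h(z)=\mathrm{med}(Y)+\sigma_0z+r(z),\qquad \sigma_0=h'(0+),\quad r\ge0.\tag{2}$$

Hence $E[Y]-\mathrm{med}(Y)=E[r(Z)]\ge0$, which is Kwapień's inequality. If $\xi$ is an independent standard normal variable and $\tau>0$, we also have

$$\mathrm{med}(Y)\le\mathrm{med}(Y+\tau\xi)\le E[Y]\le\mathrm{med}(Y)+\sqrt{\mathrm{Var}(Y)}.\tag{3}$$

The first inequality follows from (2), because $\sigma_0Z+\tau\xi$ is symmetric. The second is Kwapień's, and the third holds for every square integrable variable.

Our first result strengthens Kwapień's inequality. It comes from the second variation of Ehrhard's inequality, a viewpoint developed by Kolesnikov and Milman (2017).

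**Theorem 2.1.** *Let $k$ be convex and Lipschitz, let $\Gamma$ be a standard normal vector, and suppose that $W=k(\Gamma)$ has a continuous distribution. Put*

$$S=\mathrm{sign}(W-\mathrm{med}(W)),\qquad L=\langle\nabla k(\Gamma),\Gamma\rangle-W,\qquad e(\rho)=E[k(\rho\Gamma)].$$

*Then*

$$(E[SL])^2\le2\,e''(1)\,\big(E[W]-\mathrm{med}(W)\big).\tag{4}$$

For the second ingredient, write $X_i=\langle a_i,G\rangle$ and discard repeated vectors $a_i$. The index $I$ maximizing $\langle a_i,G\rangle$ is then almost surely unique. Put

$$d=\max_{i,j}|a_i-a_j|,\qquad \bar a=E[a_I],\qquad s_1=E|a_I-\bar a|,\qquad s^2=E|a_I-\bar a|^2.$$

For $0<\varepsilon<1$, write $G=\sqrt{1-\varepsilon}\,G_1+\sqrt\varepsilon\,G_2$, with $G_1,G_2$ independent standard normal vectors. Let $J$ maximize $\langle a_i,G_1\rangle$, and put $D=|a_I-a_J|$.

**Proposition 2.1.** *(a) For any centered normal vector of length $n\ge2$, with arbitrary variances,*

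$$d\le\sqrt{2\pi}\,m,\qquad m^2\le6s_1^2\log n.\tag{5}$$

*(b) If all variances equal one, then*

$$s^2/2\le1-v\le s^2\le d^2/2,\tag{6}$$

$$E[D^2]\le15\,m\sqrt{\varepsilon(1-v)},\tag{7}$$

$$d\le60\,m\sqrt v.\tag{8}$$

The connection between $v$ and the stability of $I$ is a theme of Chatterjee (2014). Inequality (8) is a version of Theorem 1.8 of Ding, Eldan and Zhai (2015). What matters here is the factor $\sqrt{1-v}$ in (7), which keeps our bounds of the right order when the correlations approach one.

## 3 Fixed n Bounds on the Gap

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be jointly normal, each standard normal, and not all identical. Then*

$$m-\theta\ \ge\ c\,\frac{(1-v)^3}{v\,m^3},\tag{9}$$

*where one can take $c=10^{-10}$.*

We have not tried to optimize $c$. To eliminate $v$, put

$$A_n=\max\{1,\Phi^{-1}(1-1/n)\},\qquad V_n(m)=16\Big(1-\frac m{A_n}\Big)+\frac{128}{A_n^2}.$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $v\le V_n(m)$, and*

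$$\frac c{V_n(m)}\Big(\frac m{12\log n}\Big)^3\le\frac cv\Big(\frac m{12\log n}\Big)^3\le\Delta\le\sqrt{V_n(m)}.\tag{10}$$

**Comment:** Suppose that $m\ge A_n-K/A_n$ for a fixed $K$. Then (10) bounds $\Delta$ above and below by multiples of $(\log n)^{-1/2}$ for large $n$. So if the mean is this close to its iid value, the gap has the order found in (1), whatever the correlations.

## 4 The Smallest Gap and an Application to Normal Approximation

Let $\Delta_n^*(m)$ be the infimum of $\Delta$ over all $n\times n$ correlation matrices for which $E[X_{(n)}]=m$. An equicorrelated sample with correlation $\rho\in[0,1)$ has $m=\sqrt{1-\rho}\,m_n$. Every $m\in(0,m_n]$ therefore occurs.

**Theorem 4.1.** *There are absolute constants $0<c_1<c_2$ such that, for all $n\ge2$ and $0<m\le m_n$,*

$$c_1\,\frac{(m/\log n)^3}{1-m/m_n+1/\log n}\ \le\ \Delta_n^*(m)\ \le\ c_2\,\frac{(m/\log n)^3}{1-m/m_n+1/\log n}.\tag{11}$$

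*The gap of the equicorrelated sample with $\rho=1-(m/m_n)^2$ satisfies the upper bound. For these samples, (9) can also be reversed up to an absolute constant.*

Table 1 lists four cases of (11) for large $n$.

Table 1

| Mean $m$ | Order of $\Delta_n^*(m)$ |
|---|---|
| $m_n$ | $(\log n)^{-1/2}$ |
| $m_n-1$ | $(\log n)^{-1}$ |
| $\alpha m_n$, with $0<\alpha<1$ fixed | $(\log n)^{-3/2}$ |
| a positive constant | $(\log n)^{-3}$ |

For equicorrelated samples, a direct calculation gives the counterpart of (1).

**Proposition 4.1.** *For a fixed common correlation $\rho\in(0,1)$, as $n\to\infty$,*

$$\Delta\sim\frac{\zeta(3)}3\,\frac{(1-\rho)^{3/2}}{\rho\,(2\log n)^{3/2}}.\tag{12}$$

Hall (1979) showed that iid normal maxima cannot approach the Gumbel law faster than $1/\log n$. The next result gives a similar restriction on the normal limits that occur under strong dependence, when the maximum is centered at its mean.

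**Corollary 4.1.** *Under the assumptions of Theorem 3.1,*

$$\sup_x\Big|P\Big(\frac{X_{(n)}-m}{\sqrt v}\le x\Big)-\Phi(x)\Big|\ \ge\ P(X_{(n)}\le m)-\frac12\ \ge\ \frac c{20}\Big(\frac m{12\sqrt v\,\log n}\Big)^3.$$

*In particular, if $m\ge\alpha\sqrt{\log n}$ with $\alpha>0$, the error of the normal approximation is at least an absolute multiple of $\alpha^3(\log n)^{-3/2}$. Equicorrelated samples with fixed $\rho\in(0,1)$ attain the order $(\log n)^{-3/2}$.*

## 5 Other Possibilities

Our proof of Theorem 3.1 uses the equality of the variances. If asymmetry is measured by the third cumulant $\kappa_3(Y)=E(Y-E[Y])^3$, this assumption can be dropped. For convex Lipschitz $f$, Chen (2024) proved that $\lambda^{-1}\log E[e^{\lambda f(G)}]$ is convex in $\lambda$, which implies $\kappa_3(f(G))\ge0$. The following theorem makes that consequence quantitative.

**Theorem 5.1.** *Let $f$ be convex and Lipschitz, and let $G$ be a standard normal vector of any dimension. Then*

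$$\kappa_3(f(G))\,\big(E\langle\nabla f(G),G\rangle\big)^3\ \ge\ \frac1{150}\,\big(E\big|\nabla f(G)-E[\nabla f(G)]\big|\big)^6.\tag{13}$$

*In particular, for every centered normal vector of length $n\ge2$, with any covariance matrix,*

$$\kappa_3(X_{(n)})\ \ge\ \Big(\frac{E[X_{(n)}]}{32\log n}\Big)^3.\tag{14}$$

For iid samples, $\kappa_3(X_{(n)})\sim2\zeta(3)(m_n/(2\log n))^3$, so (14) has the correct order.

Two questions remain open. We do not know whether the middle inequality of (10) holds for unequal variances. We also do not know whether the constant in (12) is the asymptotically smallest possible one when $m=\sqrt{1-\rho}\,m_n$.

## 6 Proofs

In the proofs we write $M=X_{(n)}$ and $\delta=1-v$. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm.

### 6.1 Proof of Theorem 2.1

For $\sigma>0$, put $Y_\sigma=\sigma k(\Gamma/\sigma)$, and let $Q(\sigma,\cdot)$ be its normal quantile transform. The function $(\sigma,x)\mapsto\sigma k(x/\sigma)$ is jointly convex. By Lemma 2.1, so is $Q$.

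The mean $\mu(\sigma)=E[Y_\sigma]=\sigma e(1/\sigma)$ is smooth, and $\mu''(1)=e''(1)$. The function $h=Q(1,\cdot)$ is convex and Lipschitz, so its second derivative is a finite measure $\nu$.

Fix $\sigma$. By monotone convergence, the left and right derivatives of $Q(\sigma,Z)$ in $\sigma$ both have mean $\mu'(\sigma)$. They therefore agree almost surely. The derivative in $z$ also exists almost everywhere. Being convex, $Q$ is thus differentiable at $(\sigma,z)$ for almost every $z$.

Let $\beta(z)=\bar\Phi(|z|)/\varphi(z)$, which is bounded and continuous, and let $u>0$. Evaluate the tangent plane of $Q$ at $(\sigma,Z)$ at the point $(1,Z+u\beta(Z))$. Taking expectations gives

$$E[h(Z+u\beta(Z))]\ge\mu(\sigma)+(1-\sigma)\mu'(\sigma)+u\,E[\beta(Z)Q_z(\sigma,Z)].\tag{15}$$

Since $E[S]=0$,

$$E[\beta(Z)Q_z(\sigma,Z)]=\int Q_z(\sigma,z)\bar\Phi(|z|)\,dz=E|Y_\sigma-\mathrm{med}(Y_\sigma)|\ge E[SY_\sigma],$$

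with equality at $\sigma=1$.

Now fix a real $\lambda$, take $\sigma=1-\lambda u$, and let $u\downarrow0$. The derivative of $Y_\sigma$ at $\sigma=1$ is $-L$. By dominated convergence, the right side of (15) is at least

$$\mu(1)+uE[SW]+u^2\Big(\lambda E[SL]-\frac{\lambda^2}2e''(1)\Big)+o(u^2).$$

By Taylor's formula, the left side equals $\mu(1)+uE[SW]+\int K_u\,d\nu$, where

$$K_u(y)=E[(Z+u\beta(Z)-y)_+;\,Z<y]=u^2\int_0^\infty(\beta(y-ux)-x)_+\,\varphi(y-ux)\,dx.$$

The ratio $K_u/u^2$ converges boundedly to $\beta^2\varphi/2$. Hence

$$\int\beta^2\varphi\,d\nu\ge2\lambda E[SL]-\lambda^2e''(1)\quad\text{for every }\lambda,$$

and so $(E[SL])^2\le e''(1)\int\beta^2\varphi\,d\nu$.

Finally, for $y\ge0$,

$$\bar\Phi(y)^2=2\int_y^\infty\bar\Phi(x)\varphi(x)\,dx\le2\varphi(y)\,E(Z-y)_+.$$

Therefore

$$\int\beta^2\varphi\,d\nu\le2\int E(Z-|y|)_+\,\nu(dy)=2\big(E[h(Z)]-h(0)\big).$$

This proves (4).

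### 6.2 Proof of Proposition 2.1

Put $b_i=a_i-\bar a$ and $\tilde M=M-\langle\bar a,G\rangle=\langle b_I,G\rangle$. Then $|b_i|\le d$ and $E[\tilde M]=m$.

*Proof of (5).* First, $m\ge E\max(X_i,X_j)=|a_i-a_j|/\sqrt{2\pi}$. Next, for $u>0$,

$$\tilde M\le u|b_I|+\sum_i(\langle b_i,G\rangle-u|b_i|)_+.$$

Take $u=\sqrt{2\log n}$ and use the standard bound $E(Z-u)_+\le\varphi(u)/(1+u^2)$. This gives

$$m\le us_1+\frac{d}{\sqrt{2\pi}\,(1+u^2)}\le us_1+\frac m{1+u^2}.$$

Thus $m^2\le2(1+1/\log4)^2s_1^2\log n\le6s_1^2\log n$.

*Proof of (6).* The gradient of $\tilde M$ is $b_I$, which has mean zero. So the Hermite expansion of $\tilde M$ has no linear term. In other words, $\langle\bar a,G\rangle$ is the best linear approximation to $M-m$; compare Li and Muirhead (2026). It follows that

$$\mathrm{Var}(\tilde M)\le s^2/2,\qquad v=|\bar a|^2+\mathrm{Var}(\tilde M)=1-s^2+\mathrm{Var}(\tilde M).$$

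Also $s^2=\frac12E|a_I-a_{I'}|^2\le d^2/2$, where $I'$ is an independent copy of $I$. This proves (6). Together with (5), it also gives $E[\tilde M^2]\le(1+\pi/2)m^2$.

*Proof of (7).* We use the rotation argument of Maurey and Pisier (see Pisier (1986)). Let $G^\alpha=G_1\cos\alpha+G_2\sin\alpha$. Its derivative in $\alpha$ is a standard normal vector independent of $G^\alpha$. Integrating along this path shows that, for a Lipschitz $C^1$ vector field $\Psi$,

$$E|\Psi(G^\alpha)-\Psi(G_1)|\le\alpha\,E\|\nabla\Psi(G_1)\|.\tag{16}$$

Let $T(x)=|x|x$. The eigenvalues of the symmetric matrix $\nabla T(x)$ lie in $[|x|,2|x|]$. Moreover,

$$\langle T(x)-T(y),x-y\rangle\ge\tfrac12(|x|+|y|)|x-y|^2,$$

so $|T(x)-T(y)|\ge\frac12|x-y|^2$.

Take $\Psi=T\circ\nabla f_j$, where $f_j(x)=j^{-1}\log\sum_i\exp(j\langle b_i,x\rangle)$. Since $\nabla^2f_j$ is nonnegative definite,

$$\|\nabla\Psi\|\le2|\nabla f_j|\,\mathrm{tr}(\nabla^2f_j)\le2\,\mathrm{div}\,\Psi.$$

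Gaussian integration by parts gives $E[\mathrm{div}\,\Psi(G)]=E\langle\Psi(G),G\rangle$.

Apply (16) with $\alpha=\arcsin\sqrt\varepsilon\le\frac\pi2\sqrt\varepsilon$, so that $G^\alpha=G$, and let $j\to\infty$. We obtain

$$E[D^2]\le4\alpha\,E[|b_I|\tilde M]\le4\alpha\,s\,m\sqrt{1+\pi/2}\le2\pi\sqrt{2+\pi}\;m\sqrt{\varepsilon\delta}.$$

The last constant is less than 15.

*Proof of (8).* The variable $\langle a_J,G_2\rangle$ is standard normal. Integration by parts in $G_2$ gives

$$\sqrt v\ge E[M\langle a_J,G_2\rangle]=\sqrt\varepsilon\,E\langle a_I,a_J\rangle=\sqrt\varepsilon\,\big(1-\tfrac12E[D^2]\big).$$

If $m>1/15$, take $\sqrt\varepsilon=1/(15m)$. Then (7) gives $60m\sqrt v\ge2\ge d$. If $m\le1/15$, then $v\ge1-\pi/225$ by (5) and (6), and (8) follows from (5).

### 6.3 Proof of Corollary 3.1

By (5) and (6), $\delta\ge s_1^2/2\ge m^2/(12\log n)$. Substituting this in (9) gives the middle inequality of (10). Since $\Delta\le\sqrt v$, it remains to prove $v\le V_n(m)$.

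Write $A=A_n$, and let $h$ be the normal quantile transform of $M$. For $u\ge0$,

$$P(M\ge A+u)\le n\bar\Phi(A+u)\le e^{-Au}.$$

For $z\ge0$ we have $\bar\Phi(z)\ge\varphi(z+1)\ge e^{-z^2-2}$. Hence $h(z)\le A+(z^2+2)/A$. By convexity, for $z\ge0$ and $u>0$,

$$\theta+uh'(z+)\le h(z+u)\le A+\frac{2z^2+2u^2+2}A.$$

Optimizing over $u$ yields

$$h'(z+)^2\le\frac8A\Big(A-\theta+\frac{2z^2+2}A\Big).$$

This also holds for $z<0$, where $0\le h'(z+)\le h'(0+)$.

The Gaussian Poincaré inequality and $\theta\ge m-\sqrt v$ now give

$$v\le E[h'(Z)^2]\le8\Big(1-\frac mA\Big)+\frac{8\sqrt v}A+\frac{32}{A^2}.$$

Using $8\sqrt v/A\le v/2+32/A^2$, we get $v\le V_n(m)$.

### 6.4 Proof of Theorem 3.1

We divide the argument into six steps.

**Step 1: A reduction.** By (5), (6) and (8), we have $\delta>0$, $\delta\le\pi m^2$ and $\delta\le1800\,m^2v$. Hence

$$\frac{\delta^3}{vm^3}\le3200\,\delta^{3/2}.$$

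So (9) is immediate unless

$$\Delta\le10^{-6}\delta^{3/2},\tag{17}$$

which we assume from now on. Put

$$\tau=\sqrt v,\qquad \sqrt\varepsilon=\frac{\sqrt\delta}{400\,m},\qquad t=1-\varepsilon,\qquad \omega=\sqrt{\tau^2+\varepsilon}.$$

Then $0<\varepsilon<1$. By (7), (8) and $d\le2$,

$$E[D^2]\le0.0375\,\delta,\qquad \frac{d\sqrt\varepsilon}\tau\le0.15\sqrt\delta,\qquad \frac{d^2}\tau\le120\,m.\tag{18}$$

Let $\xi$ be standard normal and independent of $(G_1,G_2)$. Put $W=M+\tau\xi$ and $w_0=\mathrm{med}(W)$. By (3),

$$0\le E[W]-w_0\le\Delta\le\tau.\tag{19}$$

**Step 2: Partial symmetrization.** Let $k(g,\cdot)$ be the normal quantile transform of

$$\max_i\langle a_i,\sqrt t\,g+\sqrt\varepsilon\,G_2\rangle+\tau\xi,$$

that is, of $W$ given $G_1=g$. By Lemma 2.1, $k$ is jointly convex and is $\omega$-Lipschitz in $z$. It is also Lipschitz in $g$.

Write $E_g$ for expectation given $G_1=g$. Put $\varphi_\tau(x)=\tau^{-1}\varphi(x/\tau)$, and let $p_g(w)=E_g[\varphi_\tau(w-M)]$ be the conditional density of $W$. The defining equation of $k$ is

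$$E_g\big[\Phi\big((k(g,z)-M)/\tau\big)\big]=\Phi(z).$$

By the implicit function theorem, $k$ is smooth, and

$$k_z=\frac{\varphi(z)}{p_g(k)},\qquad \nabla_gk=\sqrt t\;E[a_I\mid G_1=g,\,W=k].\tag{20}$$

Define $Z$ by $W=k(G_1,Z)$. Then $\Gamma=(G_1,Z)$ is a standard normal vector. We shall apply Theorem 2.1 to $k$ and $\Gamma$.

We need lower bounds on $k_z$. If $N$ is standard normal and an event $B$ has probability $\bar\Phi(z)$, then $E[N;B]\le\varphi(z)$. Apply this given $G_1=g$, with $B=\{W>k(g,z)\}$.

The choice $N=\xi$ gives $\tau p_g(k)\le\varphi(z)$, that is, $k_z\ge\tau$.

Next choose $N=(\sqrt\varepsilon\langle a_J,G_2\rangle+\tau\xi)/\omega$. Integrate by parts and use $\langle a_I,a_J\rangle=1-D^2/2$. The result is

$$\omega\varphi(z)\ge E_g\big[(\omega^2-\tfrac12\varepsilon D^2)\,\varphi_\tau(k(g,z)-M)\big].\tag{21}$$

Dividing by $\omega p_g(k)$ and using $\omega\ge\tau$, we get

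$$0\le\omega-k_z\le\frac\varepsilon{2\tau}E[D^2\mid G_1=g,\,W=k]\le\frac{\varepsilon d^2}{2\tau}.\tag{22}$$

**Step 3: An upper bound on $e''(1)$.** The function $F(\rho_1,\rho_2)=E[k(\rho_1G_1,\rho_2Z)]$ is smooth and convex on $(0,\infty)^2$. Therefore

$$e''(1)\le2F_{11}(1,1)+2F_{22}(1,1).$$

By homogeneity of the maximum, $F(\rho,1)=m\sqrt{t\rho^2+\varepsilon}$. Hence $F_{11}(1,1)=t\varepsilon m$.

Integration by parts gives $F_2(1,\rho)=E\int k_{zz}(G_1,y)\varphi(y/\rho)\,dy$. Since $y^2\varphi(y)\le0.3$, (22) and (18) imply

$$F_{22}(1,1)=E\int k_{zz}(G_1,y)\,y^2\varphi(y)\,dy\le0.3\,\frac{\varepsilon d^2}{2\tau}\le18\,\varepsilon m.$$

Thus

$$e''(1)\le38\,\varepsilon m.\tag{23}$$

**Step 4: A lower bound on $E[SL]$.** Here $S=\mathrm{sign}(W-w_0)$ and

$$L=\langle\nabla_gk,G_1\rangle+Zk_z-W.$$

Let $p=E[\varphi_\tau(w_0-M)]$ be the density of $W$ at its median. We treat the three terms of $L$ separately.

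For the first, use (20) and then $E[G_1\mid G,\xi]=\sqrt t\,G$. Since $Sa_I$ is a function of $(G,\xi)$,

$$E[S\langle\nabla_gk,G_1\rangle]=\sqrt t\,E[S\langle a_I,G_1\rangle]=t\,E[SM].$$

For the third, integration in $\xi$ gives

$$E[SW]=E[SM]+2\tau^2p.$$

For the second, let $z^*(g)$ solve $k(g,z^*)=w_0$. Then $S=\mathrm{sign}(Z-z^*(G_1))$, so $E[SZ]=2E[\varphi(z^*(G_1))]$. By (21) and $\varphi_\tau\le0.4/\tau$,

$$\omega E[SZ]\ge2\omega^2p-0.4\,\frac\varepsilon\tau E[D^2].$$

Since $Z$ is a function of $(G_1,W)$, (22) gives

$$E[SZk_z]\ge\omega E[SZ]-\frac\varepsilon{2\tau}E[|Z|D^2].$$

Combining these relations and using $\omega^2-\tau^2=\varepsilon$, we find

$$E[SL]\ge\varepsilon\big(2p-E[SM]\big)-\frac\varepsilon\tau\Big(0.4\,E[D^2]+\tfrac12E[|Z|D^2]\Big).\tag{24}$$

**Step 5: The error term in (24).** Because $k_z\ge\tau$,

$$\tau|Z|\le|W-k(G_1,0)|\le\tau|\xi|+|M-k(G_1,0)|.$$

Given $G_1$, the variable $M$ is a convex $\sqrt\varepsilon$-Lipschitz function of $G_2$. Its conditional variance is therefore at most $\varepsilon$. By (3), applied conditionally, $|E[M\mid G_1]-k(G_1,0)|\le\sqrt\varepsilon$. Hence $E(M-k(G_1,0))^2\le2\varepsilon$.

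Now $\xi$ is independent of $D$, $E|\xi|\le0.8$, and $D\le d$. The Cauchy–Schwarz inequality gives

$$E[|Z|D^2]\le0.8\,E[D^2]+\frac d\tau\sqrt{2\varepsilon E[D^2]}.$$

By (18),

$$0.4\,E[D^2]+\tfrac12E[|Z|D^2]\le(0.03+0.075^{3/2})\,\delta\le0.051\,\delta.\tag{25}$$

**Step 6: The main term in (24).** Let $h(z)=\theta+\sigma_0z+r(z)$ be the normal quantile transform of $M$, as in (2). Since $0\le h'\le1$, we have $0\le r(z)\le|z|$. Also $E[r(Z)]=\Delta$.

Put $\psi(x)=2\Phi((x-w_0)/\tau)-1$, so that $\psi(M)=E[S\mid M]$. Then

$$|\psi|\le1,\qquad \psi'\ge0,\qquad E[\psi(M)]=0,\qquad E[\psi'(M)]=2p.$$

Integration by parts gives

$$E[SM]=E\big[\psi(h(Z))(\sigma_0Z+r(Z))\big]\le\sigma_0E[\psi'(h(Z))h'(Z)]+\Delta\le2p\sigma_0+\Delta.\tag{26}$$

By Hölder's inequality,

$$E[|Z|r(Z)]\le E[|Z|^{4/3}r(Z)^{2/3}]\le3^{1/3}\Delta^{2/3}.$$

Thus $\sqrt v\ge E[Zh(Z)]\ge\sigma_0-3^{1/3}\Delta^{2/3}$. Since $1-\sqrt v\ge\delta/2$, (17) yields $1-\sigma_0\ge0.499\,\delta$.

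By (19), $E(w_0-M)^2\le2\tau^2$. Jensen's inequality then gives $2p\ge2\varphi(0)\exp(-1)/\tau\ge0.293/\tau$. Together with (26) and (17), this shows

$$2p-E[SM]\ge2p(1-\sigma_0)-\Delta\ge0.146\,\delta/\tau.$$

Inserting this and (25) into (24), we obtain $E[SL]\ge0.09\,\varepsilon\delta/\tau$.

Finally, (19), (4) and (23) give

$$\Delta\ge\frac{(0.09\,\varepsilon\delta)^2}{76\,\varepsilon m\,v}=\frac{0.0081}{76\cdot400^2}\,\frac{\delta^3}{vm^3}\ge10^{-10}\,\frac{\delta^3}{vm^3}.$$

This proves the theorem.

### 6.5 Proof of Theorem 4.1

Below, $C$ denotes an absolute constant that may change from line to line. Let $M_n$ be the maximum of $n$ iid standard normals.

The variable $\sqrt{2\log n}\,(M_n-A_n)$ converges to the Gumbel law, together with all its moments (Pickands (1968)). Hence $m_n$ and $A_n$ are both of order $\sqrt{\log n}$, and for $n\ge2$,

$$|A_n-m_n|\le C(\log n)^{-1/2},\qquad E|M_n-m_n|^j\le C(\log n)^{-j/2},\quad 1\le j\le5.\tag{27}$$

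For $m\le m_n$ this gives $V_n(m)\le C(1-m/m_n+1/\log n)$. By the proof of Corollary 3.1,

$$\frac{(m/\log n)^3}{1-m/m_n+1/\log n}\le C\,\frac{\delta^3}{vm^3}.\tag{28}$$

The lower bound in (11) now follows from (9).

For the upper bound, take the equicorrelated sample with $\rho=1-(m/m_n)^2$. Its maximum has the law of $m+\sqrt\rho\,Z+Y$, where $Y=\sqrt{1-\rho}\,(M_n-m_n)$ is independent of $Z$. By (3),

$$\Delta\le(E[Y^2])^{1/2}\le C(\log n)^{-1/2}.\tag{29}$$

If $\rho>0$, put $\eta=Y/\sqrt\rho$ and $x=\Delta/\sqrt\rho$. The equation for the median becomes

$$E[\Phi(x+\eta)]=\tfrac12.\tag{30}$$

For all $y$, we have $|\Phi(y)-\frac12-\varphi(0)y|\le\varphi(0)|y|^3/6$. Since $E[\eta]=0$, (30) gives $x\le E|x+\eta|^3/6$. By (29), $x\le(E|\eta|^3)^{1/3}$, and so $x\le\frac43E|\eta|^3$. Thus

$$\Delta\le\frac{4E|Y|^3}{3\rho}\le\frac C\rho\Big(\frac m{\log n}\Big)^3.\tag{31}$$

Use (31) when $\rho\ge\min\{1/2,1/\log n\}$. Otherwise $m\ge m_n/\sqrt2$ and $\rho<1/\log n$, and we use (29). In both cases,

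$$\Delta\le C\,\frac{(m/\log n)^3}{\rho+1/\log n}.$$

Since $\rho\ge1-m/m_n$, this proves the upper bound in (11). Combined with (28), it also proves the last assertion of the theorem.

### 6.6 Proof of Proposition 4.1

We keep the notation of Section 6.5, with $\rho$ fixed. By (31), $x=O((\log n)^{-3/2})$. Substitute

$$\Phi(y)=\tfrac12+\varphi(0)(y-y^3/6)+O(|y|^5)$$

into (30). By (27),

$$x=\tfrac16E[\eta^3]+O((\log n)^{-5/2}).$$

The Gumbel law has third cumulant $2\zeta(3)$, so

$$E[\eta^3]\sim2\zeta(3)\Big(\frac{1-\rho}{2\rho\log n}\Big)^{3/2}.$$

Since $\Delta=\sqrt\rho\,x$, (12) follows.

### 6.7 Proof of Corollary 4.1

Let $h$ be the normal quantile transform of $M$. We have

$$\bar\Phi(1)(h(1)-\theta)\le E|M-\theta|\le\sqrt v,$$

and $\bar\Phi(1)>0.15$. Put $z_0=0.15\,\Delta/\sqrt v\le0.15$. By convexity, $h(z_0)\le\theta+z_0(h(1)-\theta)\le m$. Therefore

$$P(M\le m)\ge\Phi(z_0)\ge\frac12+\frac{z_0}3=\frac12+\frac\Delta{20\sqrt v}.$$

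The lower bounds now follow from (10) and $v\le1$.

In the equicorrelated case, the CDF of $(M-m)/\sqrt\rho$ is $y\mapsto E[\Phi(y-\eta)]$. Replace $\eta$ by a centered normal variable with the same variance. By Taylor's formula, the CDF changes by at most $CE|\eta|^3=O((\log n)^{-3/2})$, uniformly in $y$. This proves the last assertion.

### 6.8 Proof of Theorem 5.1

Put $b=E\langle\nabla f(G),G\rangle$ and $s_1=E|\nabla f(G)-E[\nabla f(G)]|$. By convolving $f$ with a narrow normal density and passing to the limit, we may assume that its derivatives of all positive orders are bounded. We may also assume $s_1>0$, since otherwise $f$ is affine and (13) is trivial.

Let $B$ be a standard Brownian motion on $[0,1]$, with filtration $\mathcal F_t$. Define

$$Y_t=E[f(B_1)\mid\mathcal F_t]-E[f(B_1)],\qquad w_t=E[\nabla f(B_1)\mid\mathcal F_t],$$

$$H_t=E[\nabla^2f(B_1)\mid\mathcal F_t],\qquad U_t=\int_0^tw_u\,du.$$

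Then $dY=\langle w,dB\rangle$, $dw=H\,dB$, and $E[\mathrm{tr}\,H_1]=b$.

**Step 1: An identity for $\kappa_3$.** Put $K=\int_0^1E\langle H_uU_u,w_u\rangle\,du$. Itô's formula gives

$$\kappa_3=3\int_0^1E[Y_u|w_u|^2]\,du,\qquad E[Y_1\langle U_1,w_1\rangle]=\frac{\kappa_3}3+K,\qquad E\langle U_1,H_1U_1\rangle=2K.$$

By Clark's formula, the integrand in the martingale representation of $Y_1^2$ is $2E[Y_1w_1\mid\mathcal F_u]$. Hence

$$\kappa_3=E[Y_1^2\cdot Y_1]=2E[Y_1\langle U_1,w_1\rangle].$$

It follows that $K=\kappa_3/6$, and

$$\kappa_3=3\,E\langle U_1,H_1U_1\rangle.\tag{32}$$

**Step 2: Testing against the Brownian bridge.** Fix $0<t<1$, and put $R=B_t-tB_1$. This vector is independent of $B_1$, so $E\langle R,H_1R\rangle=t(1-t)b$. Gaussian integration by parts gives

$$E\langle U_1,H_1R\rangle=\int_0^1(\min\{u,t\}-ut)\,E[\mathrm{tr}(H_uH_1)]\,du\ge(1-t)\int_0^tu\,E\|H_u\|^2\,du.$$

Since $H$ is a martingale, $E\|H_u\|^2$ is nondecreasing. The last expression is therefore at least

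$$\frac{t(1-t)}2\int_0^tE\|H_u\|^2\,du=\frac{t(1-t)}2\,E|w_t-w_0|^2.$$

The matrix $H_1$ is nonnegative definite. The Cauchy–Schwarz inequality and (32) give

$$\kappa_3\,b\ge\tfrac34\,t(1-t)\,\big(E|w_t-w_0|\big)^4.\tag{33}$$

**Step 3: The choice of $t$.** Let $B_1'$ be a conditionally independent copy of $B_1$ given $\mathcal F_t$, and write $t=\cos\alpha$. Apply (16) to $\Psi=\nabla f$, and use $\|H_1\|\le\mathrm{tr}\,H_1$. This gives

$$E|w_1-w_t|\le E|\nabla f(B_1)-\nabla f(B_1')|\le\alpha b.$$

The case $t=0$ shows that $s_1\le\pi b/2$.

Now take $\alpha=s_1/(3b)\le\pi/6$. Then $E|w_t-w_0|\ge2s_1/3$ and $t(1-t)\ge0.42\,\alpha^2$. By (33),

$$\kappa_3\,b^3\ge\frac34\cdot\frac{0.42}9\cdot\frac{16}{81}\,s_1^6\ge\frac{s_1^6}{150}.$$

This is (13).

For $f(x)=\max_i\langle a_i,x\rangle$ we have $b=m$. If $m=0$, the maximum is normal or constant, and (14) is trivial. Otherwise (14) follows from (13), (5) and $150\cdot6^3<32^3$.

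## References

Berman, S. M. (1962). Equally correlated random variables. Sankhyā Ser. A, 24, 155–156.

Chatterjee, S. (2014). Superconcentration and Related Topics. Springer, Cham.

Chen, W.-K. (2024). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

DasGupta, A., Lahiri, S. N. and Stoyanov, J. (2014). Sharp fixed n bounds and asymptotic expansions for the mean and the median of a Gaussian sample maximum, and applications to the Donoho–Jin model. Statist. Methodol., 20, 40–62.

Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. Ann. Probab., 43, 3468–3493.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. Math. Scand., 53, 281–301.

Hall, P. (1979). On the rate of convergence of normal extremes. J. Appl. Probab., 16, 433–439.

Kolesnikov, A. V. and Milman, E. (2017). Sharp Poincaré-type inequality for the Gaussian measure on the boundary of convex sets. In Geometric Aspects of Functional Analysis, Lecture Notes in Math., 2169. Springer, Cham.

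Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In Probability in Banach Spaces, 9, pp. 271–272. Birkhäuser, Boston.

Li, J. and Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. Stochastic Process. Appl., 3, 1–18.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. Ann. Probab., 46, 1441–1454.

Pickands, J. (1968). Moment convergence of sample extremes. Ann. Math. Statist., 39, 881–889.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In Probability and Analysis, Lecture Notes in Math., 1206, pp. 167–241. Springer, Berlin.

Shenfeld, Y. and van Handel, R. (2018). The equality cases of the Ehrhard–Borell inequality. Adv. Math., 331, 339–386.

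Valettas, P. (2019). On the tightness of Gaussian concentration for convex functions. J. Anal. Math., 139, 341–367.

Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.
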